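\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{esint}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\TT{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\mL{\mathcal{L}}
\def\mH{\mathcal{H}}
\def\mE{\mathcal{E}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\dens}{dens}

\title{The Saturation Constant of Shallow ReLU$^k$ Networks on the Sphere:\\ Degree Doubling in High Dimension for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximation of smooth functions by shallow ReLU$^k$ networks on $\SS^d$ saturates at the order $n^{-\frac{d+2k+1}{2d}}$, so a better configuration of neurons can only improve the constant. We determine the exponential dependence of the best constant on the dimension when $k$ is large compared with $d$. For a fixed nonzero target of critical Sobolev smoothness and the appropriate parity, we express the constant as the number of neurons needed per resolved spherical harmonic as $n\to\infty$. For $d\geq2$ and $k\geq d^3$, this number lies between $2^{-d-1}$ and $700\,d\,2^{-d}$, with no restriction on the parameters of the network. As $d\to\infty$, it equals $(\frac12+o(1))^d$ if and only if $k/d\to\infty$. In this regime the factor two of Gaussian quadrature is gained in every dimension at once, which sphere packing bounds forbid for lattice rules. The upper bound also holds, with a larger norm of the target, for antipodally quasi-uniform parameters chosen independently of the target.

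The main ingredient is a family of signed quadrature rules obtained by deforming Szeg\H{o} quadrature. It also gives exact periodic rules for frequencies in a Euclidean ball whose node density is within a factor $20d^3$ of the classical lower bound.
\end{abstract}

\section{Introduction}

The approximation order of shallow neural networks with the activation $\sigma_k(t)=(\max\{t,0\})^k$ has been studied in great detail. Let $d\geq2$ and $k\geq1$ be integers. On the unit sphere $\SS^d\subset\RR^{d+1}$, inner parameters $\Theta_n=\{\theta_j\}_{j=1}^n\subset\SS^d$ generate the linear space
\[
L_n^k(\Theta_n):=\operatorname{span}\{\sigma_k(\theta_j\cdot\circ):~j=1,\dots,n\}.
\]
If the inner parameters are optimized as well, the error of best approximation is
\begin{equation}
E_n(f):=\inf_{\Theta_n}\ \inf_{f_n\in L_n^k(\Theta_n)}\|f-f_n\|_{\mL^2(\SS^d)}.
\end{equation}
Both problems are governed by the exponent $s$ below, and we shall use two quantities derived from it:
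\begin{equation}\label{eqn_exponents}
s:=\frac{d+2k+1}{2},\qquad \kappa:=\frac{2s}{d},\qquad \tau:=\frac{2}{\kappa+1}.
\end{equation}

Siegel and Xu \cite{siegelxu} proved the rate $n^{-s/d}$ for variation spaces. Let $\mH^s_*$ consist of the functions in the Sobolev space $\mH^s(\SS^d)$ with $f(-\eta)=(-1)^{k+1}f(\eta)$. Liu, Mao and Xu \cite{liumaoxu} showed that
\begin{equation}\label{eqn_jackson}
\inf_{f_n\in L_n^k(\Theta_n)}\|f-f_n\|_{\mL^2(\SS^d)}\lesssim h^s\|f\|_{\mH^s(\SS^d)},\qquad f\in\mH^s_*,
\end{equation}
where $h$ is the fill distance of $\Theta_n$. Let $\underline h$ be the least distance between $\theta_i$ and $\pm\theta_j$, $i\neq j$. A family $(\Theta_n)$ is \emph{antipodally quasi-uniform} if $h\lesssim\underline h$. Mao and Xu \cite{maoxu} proved that such families saturate: no nonzero target of smoothness greater than $s$ is approximated at the rate $o(n^{-s/d})$. Bernstein inequalities, inverse theorems and versions for bounded domains followed in \cite{leastsquares,inverse,domains}. The same exponent appears in the lower bound of Bourgain, Lindenstrauss and Milman for zonotopes \cite{blm} and in lower bounds for quadrature on manifolds \cite{brandolini}.

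These results do not say how good a configuration can be, since all antipodally quasi-uniform families have the same order. The answer lies in the constant, which these works do not determine. In high dimension it is a large effect: a factor two in the frequency that a network resolves is worth a factor $2^d$ in its width.

To fix a normalization, write $f\in\mH^s_*$ as
\begin{equation}\label{eqn_T}
f=Tg,\qquad Tg(\eta):=\fint_{\SS^d}\sigma_k(\theta\cdot\eta)g(\theta)\,d\theta,
\end{equation}
with the unique $g\in\mL^2(\SS^d)$ of the same parity. On harmonics of this parity and of degree $\ell$, the eigenvalue of $T$ has modulus $(A+o(1))\ell^{-s}$, with $A$ given in \eqref{eqn_A}. We say that $n$ neurons \emph{resolve the degree} $\ell$ if $E_n(f)=A\ell^{-s}\|g\|_{\mL^\tau}$. There are asymptotically $\ell^d/d!$ harmonics of this parity up to degree $\ell$. Hence, for $f\neq0$,
\begin{equation}\label{eqn_wn}
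w_n(f):=d!\,n\left(\frac{E_n(f)}{A\|g\|_{\mL^\tau(\SS^d)}}\right)^{d/s}
\end{equation}
is the number of neurons per resolved harmonic. It is the saturation constant, expressed in units of width.

Our main result, Theorem~\ref{thm_main}, states that for every nonzero $f\in\mH^s_*$ all limit points of $w_n(f)$ lie between
\begin{equation}\label{eqn_wpm}
w_-:=2^{-d-1}\gamma(\kappa)^d\qquad\text{and}\qquad
w_+:=\min\Big\{d,\ 10\,d\,2^{-d}e^{6d/\sqrt\kappa}\Big\},
\end{equation}
where
\[
\gamma(\kappa):=\Big(1+\frac1\kappa\Big)^{\frac12}(1+\kappa)^{\frac1{2\kappa}}.
\]
With the limit $n\to\infty$ always taken first, this has three consequences.
\begin{enumerate}
\item If $k\geq d^3$, the number of neurons per harmonic lies between $2^{-d-1}$ and $700\,d\,2^{-d}$. The least width needed for a small prescribed error is thus determined up to a factor $\mathcal O(d)$.
\item As $d\to\infty$, this number is $(\frac12+o(1))^d$ if and only if $k/d\to\infty$. In that case $n$ neurons resolve asymptotically twice the degree reached by the first $n$ harmonics of the given parity.
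\item If $d\to\infty$ and $k/d\to0$, it is $(1+o(1))^d$. In particular, no exponential saving is possible for the ordinary ReLU.
\end{enumerate}
With $\|g\|_{\mL^2}$ in place of $\|g\|_{\mL^\tau}$, the upper bound holds for one antipodally quasi-uniform family and all targets simultaneously. When $k$ is proportional to $d$, our two bounds have different exponential rates.

The new part is the upper bound of order $d\,2^{-d}$. Counting parameters does not suggest it, since a network has only $(d+1)n$ of them. Locally, the problem is one of quadrature in a Sobolev space, where the classical choice is a lattice rule, as in Sobolev's theory \cite{sobolev}. A lattice rule costs at least $2^{-d}/\Delta_d$ nodes per frequency, where $\Delta_d$ is the largest density of a sphere packing in $\RR^d$. Since $\Delta_d\leq2^{-(0.599+o(1))d}$ by \cite{kl} (see \cite{zubrilina} for recent improvements), every lattice misses $2^{-d}$ by an exponential factor. Rules close to the classical lower bounds were constructed by Hinrichs and Novak \cite{hinrichs} for small fixed algebraic degrees. Here the frequencies fill a Euclidean ball whose radius grows with $d$.

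The construction joins a point mass to the equispaced rule on the circle by a path of Szeg\H{o} quadrature rules. The $\xi$th moment is a trigonometric polynomial of degree at most $\xi^2$ in the path parameter $t$, while the $m$th weight vanishes to order $2m(m+1)$ at $t=0$. The first property allows us to recover the tensor product of equispaced rules, on a Euclidean ball of frequencies, from a Taylor expansion at $t=0$. The second shows that only the nodes indexed by one orthant of a slightly larger ball enter this expansion.

Several ingredients are borrowed. The description of Szeg\H{o} quadrature by unitary Hessenberg matrices is due to Gragg \cite{gragg}. Truncating a tensor product by total order is Smolyak's idea \cite{smolyak}, and extracting a coefficient from a degenerating family is familiar from the theory of border rank \cite{bini}. The lower bound uses squares of polynomials vanishing at the nodes, a classical device in cubature \cite{cools}, with a Hilbert--Schmidt estimate in the spirit of \cite{vybiral}. The quasi-norm of $\mL^\tau$ arises from allocating neurons as in Zador's quantization formula \cite{zador}.

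In what follows, norms on $\SS^d$ refer to the normalized surface measure, $\omega_d$ is the area of $\SS^d$, and $V_d$ is the volume of the unit ball of $\RR^d$. Constants implied by $\lesssim$ do not depend on $n$.

\section{Periodic quadrature rules with few nodes}

This section treats the flat problem. Here $s\geq\frac{d+3}{2}$ may be any real number, and $\kappa$, $w_-$, $w_+$ are defined from $s$ as above. For a lattice $\Lambda\subset\RR^d$ with dual $\Lambda^*$, we expand $\Lambda$-periodic distributions as $u=\sum_{\xi\in\Lambda^*}\widehat u(\xi)e^{2\pi\ii\xi\cdot x}$.

\begin{definition}
A \emph{periodic rule} is a real measure $\nu$ on $\RR^d$ that is periodic under some lattice $\Lambda$, consists of finitely many point masses per period, and satisfies $\widehat\nu(0)=1$. Let $\dens(\nu)$ be its number of nodes per unit volume. Its \emph{error} and its \emph{cost} are
\begin{equation}\label{eqn_cost}
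\mE(\nu):=\Big(\sum_{\xi\in\Lambda^*\setminus\{0\}}|\widehat\nu(\xi)|^2|\xi|^{-2s}\Big)^{\frac12},\qquad
w(\nu):=\frac{\dens(\nu)\,\mE(\nu)^{d/s}}{V_d}.
\end{equation}
\end{definition}

\subsection{A deformation of Szeg\H{o} quadrature}

A trigonometric polynomial of degree at most $L$ in $t$ is a complex linear combination of $e^{\ii jt}$, $|j|\leq L$. We write
\[
y=y(t):=\sin^2(t/2).
\]

\begin{lemma}\label{lem_deform}
Let $M\in\NN$. There are trigonometric polynomials $\Psi_\xi$, $\xi\in\ZZ$, and real-valued functions $c_m,x_m$, $0\leq m\leq M$, analytic near $t=0$, with the following properties.
\begin{enumerate}
\item[(a)] $\Psi_0=1$, $|\Psi_\xi|\leq1$ on $\RR$, and $\Psi_\xi(\pi)=0$ for $0<|\xi|\leq M$.
\item[(b)] $\Psi_\xi$ has degree at most $\xi^2$.
\item[(c)] On a neighborhood of $t=0$, for all $\xi\in\ZZ$,
\[
\Psi_\xi(t)=\sum_{m=0}^Mc_m(t)e^{2\pi\ii\xi x_m(t)},\qquad c_m(t)=\mathcal O\big(t^{2m(m+1)}\big).
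\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\leq j\leq M$ put $\beta_j=y^j$, which has degree $j$. The trigonometric polynomial $1-\beta_j^2$ is nonnegative and has degree $2j$. By the Fej\'er--Riesz theorem it equals $|p(e^{\ii t})|^2$ for an algebraic polynomial $p$ of degree at most $2j$. Multiplying $p(e^{\ii t})$ by $e^{-\ii jt}$ and by a unimodular constant gives a trigonometric polynomial $\alpha_j$ with
\[
\deg\alpha_j\leq j,\qquad|\alpha_j|^2+\beta_j^2=1,\qquad\alpha_j(0)=1,\qquad\alpha_j(\pi)=0.
\]
Index the coordinates of $\mathbb C^{M+1}$ by $0,\dots,M$. Let $G_j(t)$ act on the coordinates $j-1,j$ by
\[
\begin{pmatrix}\alpha_j&-\beta_j\\ \beta_j&\overline{\alpha_j}\end{pmatrix}
\]
and fix the others. Let $Z=\operatorname{diag}(z_0,\dots,z_M)$ have distinct unimodular entries, and define
\[
U(t):=Z\,G_1(t)\cdots G_M(t),\qquad\Psi_\xi(t):=\big(U(t)^\xi\big)_{00}.
\]
The matrix $U(t)$ is unitary for real $t$, and $U(0)=Z$. With $\alpha_0=\alpha_{M+1}=1$, multiplying out gives
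\begin{equation}\label{eqn_entries}
U_{lm}=
\begin{cases}
(-1)^{m-l}z_l\,\overline{\alpha_l}\,\beta_{l+1}\cdots\beta_m\,\alpha_{m+1},&l\leq m,\\
z_l\,\beta_l,&l=m+1,\\
0,&l>m+1.
\end{cases}
\end{equation}
At $t=\pi$ only the entries $U_{m+1,m}$ and $U_{0M}$ are nonzero. Thus $U(\pi)$ is a cyclic shift of length $M+1$ up to phases. Together with unitarity, this proves (a).

By \eqref{eqn_entries}, for $l\leq m+1$,
\[
\deg U_{lm}\leq l+(l+1)+\dots+(m+1)=\binom{m+2}2-\binom l2.
\]
For $\xi>0$, the function $\Psi_\xi$ is a sum of products $\prod_{j=0}^{\xi-1}U_{m_{j+1}m_j}$ with $m_0=m_\xi=0$ and $m_{j+1}\leq m_j+1$. In particular $m_j\leq j$. Since $m_0=m_\xi$, the degree of such a product is at most
\[
\sum_{j=0}^{\xi-1}\left[\binom{m_j+2}2-\binom{m_j}2\right]=\sum_{j=0}^{\xi-1}(2m_j+1)\leq\sum_{j=0}^{\xi-1}(2j+1)=\xi^2.
\]
As $\Psi_{-\xi}=\overline{\Psi_\xi}$, this proves (b).

The eigenvalues of $U(0)$ are simple. For small real $t$, the eigenvalues of $U(t)$ can therefore be written as $\zeta_m(t)=e^{2\pi\ii x_m(t)}$, with $x_m$ real and analytic and $\zeta_m(0)=z_m$. The spectral projections
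\[
Q_m(t)=\prod_{l\neq m}\frac{U(t)-\zeta_l(t)I}{\zeta_m(t)-\zeta_l(t)}
\]
are analytic orthogonal projections of rank one. The expansion in (c) holds with $c_m=(Q_m)_{00}$.

To estimate $c_m$, let $t\neq0$ be small and let $B$ be the diagonal matrix with entries
\[
B_m=\beta_1\cdots\beta_m=y^{m(m+1)/2},\qquad B_0=1.
\]
By \eqref{eqn_entries}, every entry of $BUB^{-1}$ has modulus at most one. Since $Q_m$ is a polynomial in $U$ with bounded coefficients, $BQ_mB^{-1}$ stays bounded as $t\to0$. Its $(0,m)$ entry gives $(Q_m)_{0m}=\mathcal O(B_m)$. Finally, $Q_m$ is Hermitian of rank one and $(Q_m)_{mm}\to1$, so
\[
c_m=\frac{|(Q_m)_{0m}|^2}{(Q_m)_{mm}}=\mathcal O\big(y^{m(m+1)}\big)=\mathcal O\big(t^{2m(m+1)}\big).\qedhere
\]
\end{proof}

\subsection{Extrapolation of the tensor product}

Fix $W\in\NN$. If $F$ is analytic near $t=0$, its even part is an analytic function of $y$. We write
\begin{equation}\label{eqn_X}
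\frac{F(t)+F(-t)}2=\sum_{j\geq0}F_jy^j,\qquad\mathcal X[F]:=\sum_{j=0}^WF_j.
\end{equation}
The functional $\mathcal X$ is a real linear combination of the derivatives at $0$ of order at most $2W$.

\begin{lemma}\label{lem_extra}
Let $F$ be a trigonometric polynomial of degree at most $L$ with $|F|\leq1$ on $\RR$. If $L\leq W$, then $\mathcal X[F]=F(\pi)$. If $L>W$, then $|\mathcal X[F]|\leq(eL/W)^{2W}$.
\end{lemma}

\begin{proof}
The even part of $F$ is a polynomial of degree at most $L$ in $y$. It is bounded by one on $[0,1]$ and equals $F(\pi)$ at $y=1$. This gives the first claim.

V.~A.~Markov's inequality states that a polynomial of degree at most $L$ bounded by one on $[-1,1]$ has its $j$th derivative bounded there by $\prod_{i=0}^{j-1}\frac{L^2-i^2}{2i+1}$. It extends to complex coefficients by multiplying by a phase and taking real parts. After rescaling to $[0,1]$, it gives $|F_j|\leq(2L)^{2j}/(2j)!$. For $L>W$ we obtain
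\[
|\mathcal X[F]|\leq\Big(\frac LW\Big)^{2W}\sum_{j=0}^W\frac{(2W)^{2j}}{(2j)!}\leq\Big(\frac{eL}W\Big)^{2W}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_rule}
Let $W\in\NN$. There are $\ZZ^d$-periodic rules $\nu_\delta$, for all small $\delta>0$, and a periodic distribution $\nu_0$ such that:
\begin{enumerate}
\item[(a)] $\dens(\nu_\delta)\leq4\big(1+\frac Wd\big)e^{\frac{d^2}{2W}}\,2^{-d}V_dW^{d/2}$.
\item[(b)] $\widehat{\nu_\delta}(\xi)\to\widehat{\nu_0}(\xi)$ as $\delta\to0$, and $|\widehat{\nu_\delta}(\xi)|\leq C(1+|\xi|)^{2W}$ with $C$ independent of $\delta$ and $\xi$.
\item[(c)] $\widehat{\nu_0}(\xi)=0$ for $0<|\xi|^2\leq W$, and $|\widehat{\nu_0}(\xi)|\leq(e|\xi|^2/W)^{2W}$ for $|\xi|^2>W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem_deform} with $M=W$. For $\mathbf m\in\{0,\dots,M\}^d$ put
\[
c_{\mathbf m}=\prod_{i=1}^dc_{m_i},\qquad x_{\mathbf m}=(x_{m_1},\dots,x_{m_d}),\qquad\langle\mathbf m\rangle=\sum_{i=1}^dm_i(m_i+1).
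\]
Define a distribution on $\RR^d/\ZZ^d$ by
\begin{equation}\label{eqn_nu0}
\nu_0(\varphi):=\sum_{\mathbf m}\mathcal X\big[c_{\mathbf m}\cdot(\varphi\circ x_{\mathbf m})\big].
\end{equation}
For $\varphi(x)=e^{2\pi\ii\xi\cdot x}$ this equals $\mathcal X[\prod_i\Psi_{\xi_i}]$. The product has degree at most $|\xi|^2$, is bounded by one, and vanishes at $\pi$ when $0<|\xi|^2\leq W$. Lemma~\ref{lem_extra} gives (c) and $\nu_0(1)=1$.

The function $c_{\mathbf m}$ vanishes to order at least $2\langle\mathbf m\rangle$ at $0$. Hence the terms of \eqref{eqn_nu0} with $\langle\mathbf m\rangle>W$ are zero. By Leibniz's rule, each remaining term is a real linear combination of
\begin{equation}\label{eqn_jets}
(\varphi\circ x_{\mathbf m})^{(j)}(0),\qquad0\leq j\leq J_{\mathbf m}:=2\big(W-\langle\mathbf m\rangle\big).
\end{equation}
Replace these derivatives by forward difference quotients with step $\delta$. The result is a real measure $\nu_\delta$ supported on the points $x_{\mathbf m}(l\delta)$, $0\leq l\leq J_{\mathbf m}$. The replacement is exact for constants, so $\nu_\delta(1)=1$. A difference quotient of order $j$ is an average of the $j$th derivative over $[0,j\delta]$, which gives (b).

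It remains to count the nodes. The mean of $|x|^2$ over the cube $\mathbf m+[0,1]^d$ is $\langle\mathbf m\rangle+d/3$. Therefore
\[
J_{\mathbf m}+1=2\int_{\mathbf m+[0,1]^d}\Big(W+\frac12+\frac d3-|x|^2\Big)dx\leq2\int_{\mathbf m+[0,1]^d}\big(W+d-|x|^2\big)_+\,dx.
\]
These cubes have disjoint interiors and lie in one orthant, so
\begin{equation}\label{eqn_count}
\begin{split}
\sum_{\langle\mathbf m\rangle\leq W}(J_{\mathbf m}+1)&\leq2^{1-d}\int_{\RR^d}\big(W+d-|x|^2\big)_+\,dx=\frac{4}{d+2}\,2^{-d}V_d(W+d)^{\frac d2+1}\\
&\leq4\Big(1+\frac Wd\Big)e^{\frac{d^2}{2W}}\,2^{-d}V_dW^{d/2}.
\end{split}
\end{equation}
This proves (a).
\end{proof}

The rules $\nu_\delta$ are exact on the ball only in the limit $\delta\to0$, which suffices for networks. Exactness can be obtained at a polynomial price.

\begin{corollary}\label{cor_exact}
For every $R>0$ there is a periodic rule with $\widehat\nu(\xi)=0$ for $0<|\xi|\leq R$ and $\dens(\nu)\leq20d^3\,V_d(R/2)^d$. Every periodic rule with this vanishing property has $\dens(\nu)\geq V_d(R/2)^d$.
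\end{corollary}

\begin{proof}
By dilation we may take $R=d$. Put $W=d^2$ and fix $\mathbf m$ with $\langle\mathbf m\rangle\leq W$. Let $p_i$ be the Taylor polynomial of degree $J_{\mathbf m}$ of $e^{\pi\ii x_{m_i}(t)}$. Define a real curve $\tilde x$ near $t=0$ by $e^{2\pi\ii\tilde x_i}=p_i/\overline{p_i}$ and $\tilde x(0)=x_{\mathbf m}(0)$. It agrees with $x_{\mathbf m}$ to order $J_{\mathbf m}$, so it may replace $x_{\mathbf m}$ in \eqref{eqn_jets}.

If the frequencies of $\varphi$ satisfy $|\xi|\leq d$, then $\varphi(\tilde x(t))\prod_i|p_i(t)|^{2d}$ is a polynomial in $t$ of degree at most $2d^2J_{\mathbf m}$. By Lagrange interpolation, the derivatives \eqref{eqn_jets} are fixed real combinations of the values of $\varphi$ at $2d^2J_{\mathbf m}+1$ points of the curve. By \eqref{eqn_count}, the total number of points is at most $2d^2\cdot4(d+1)\sqrt e\,V_d(R/2)^d\leq20d^3V_d(R/2)^d$.

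The converse is classical. If $\nu$ has period torus $\TT$, some ball of radius $R/2$ contains at least $V_d(R/2)^d|\TT|$ points of the dual lattice, by averaging. If $\nu$ had fewer nodes on $\TT$, a nonzero $\varphi$ with these frequencies would vanish at all of them, and $\nu$ would not integrate $|\varphi|^2$ exactly.
\end{proof}

\subsection{Polynomials vanishing at prescribed nodes}

The following lemma is a quantitative form of the last argument.

\begin{lemma}\label{lem_fool}
Fix a torus $\TT=\RR^d/\Lambda$. For $D>0$ and any set $X\subset\TT$ of at most $D|\TT|$ points, there is a trigonometric polynomial $u$ on $\TT$ such that $0\leq u\leq1$, $u=0$ on $X$, $\widehat u(0)\geq\frac12$, and
\begin{equation}\label{eqn_fool}
\sum_{\zeta\in\Lambda^*}|\zeta|^{2s}|\widehat u(\zeta)|^2\leq\Big(\frac14+o(1)\Big)\Big(\frac{D}{V_dw_-}\Big)^\kappa,
\end{equation}
where $o(1)\to0$ as $D\to\infty$, uniformly in $X$.
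\end{lemma}

\begin{proof}
Let $r$ be minimal such that $S=\{\xi\in\Lambda^*:|\xi|\leq r\}$ has at least $2D|\TT|$ elements. Then $V_dr^d=(2+o(1))D$. The polynomials with frequencies in $S$ that vanish on $X$ form a space of dimension at least $|S|/2$. Let $Q$ be the orthogonal projection of $\mathbb C^S$ onto the corresponding space of coefficient vectors, and put
\[
u(x):=\frac1{|S|}\sum_{\xi,\xi'\in S}Q_{\xi\xi'}e^{2\pi\ii(\xi-\xi')\cdot x}.
\]
Then $|S|u$ is the sum of the squared moduli of an orthonormal basis of this space of polynomials. So $u$ vanishes on $X$, and $\widehat u(0)\geq\frac12$. Also $0\leq u\leq1$, since $u(x)$ is the quadratic form of $Q$ at a unit vector.

For $\zeta\neq0$, the Cauchy--Schwarz inequality gives
\[
|\widehat u(\zeta)|^2\leq\frac{|S\cap(S+\zeta)|}{|S|^2}\sum_{\xi-\xi'=\zeta}|Q_{\xi\xi'}|^2.
\]
The eigenvalues of $Q-\frac12I$ are $\pm\frac12$, so $\sum_{\xi\neq\xi'}|Q_{\xi\xi'}|^2\leq|S|/4$. The set $S\cap(S+\zeta)$ is empty if $|\zeta|>2r$, and otherwise lies in a ball of radius $(r^2-|\zeta|^2/4)^{1/2}$. With $z=|\zeta|^2/(2r)^2$, it follows that
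\[
\frac{|S\cap(S+\zeta)|}{|S|}\leq(1-z)^{d/2}+o(1)
\]
uniformly in $z\in[0,1]$. The maximum of $z^s(1-z)^{d/2}$ is attained at $z=\kappa/(\kappa+1)$ and equals $\gamma(\kappa)^{-2s}$. Hence the left side of \eqref{eqn_fool} is at most $(\frac14+o(1))(2r/\gamma(\kappa))^{2s}$. Finally, $(2r/\gamma(\kappa))^d=(1+o(1))D/(V_dw_-)$.
\end{proof}

\subsection{Bounds for the cost of a rule}

\begin{theorem}\label{thm_cost}
Let $d\geq2$ and $s\geq\frac{d+3}2$. Every periodic rule satisfies $w(\nu)\geq w_-$, and some periodic rule satisfies $w(\nu)<w_+$.
\end{theorem}

\begin{proof}
For $\lambda\in\NN$, the dilate $\nu(\lambda\,\cdot)=\sum_\xi\widehat\nu(\xi)e^{2\pi\ii\lambda\xi\cdot x}$ is a rule on the same torus, with density $D=\lambda^d\dens(\nu)$ and error $\lambda^{-s}\mE(\nu)$. It annihilates the polynomial $u$ that Lemma~\ref{lem_fool} attaches to its nodes. By Cauchy--Schwarz,
\[
\frac12\leq\widehat u(0)\leq\lambda^{-s}\mE(\nu)\Big(\frac12+o(1)\Big)\Big(\frac{D}{V_dw_-}\Big)^{s/d}=\Big(\frac12+o(1)\Big)\Big(\frac{w(\nu)}{w_-}\Big)^{s/d}.
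\]
Letting $\lambda\to\infty$ proves the lower bound.

We next find a rule of cost less than $d$. By Siegel's mean value theorem \cite{clsiegel}, the average of $\sum_{\xi\in\Lambda^*\setminus\{0\}}H(\xi)$ over lattices of covolume one is $\int_{\RR^d}H$, for integrable $H\geq0$. Take $H(\xi)=\min\{1,(r/|\xi|)^{2s}\}$ with $V_dr^d=1/d$. Then
\[
\int_{\RR^d}H=\frac{\kappa}{d(\kappa-1)}\leq\frac{d+3}{3d}<1.
\]
For some lattice the sum is less than one. All its nonzero vectors are then longer than $r$, and $\sum_{\xi\neq0}|\xi|^{-2s}<r^{-2s}$. Thus $\nu=\sum_{x\in\Lambda}\delta_x$ has $w(\nu)<d$. If $\kappa<64$, then $e^{6/\sqrt\kappa}>2$ and $w_+=d$, so the proof is complete in this case.

Suppose that $\kappa\geq64$, and apply Theorem~\ref{thm_rule} with
\[
W=qd,\qquad q=\min\big\{d,\lceil\sqrt\kappa/4\rceil\big\}.
\]
Since $q\leq\sqrt\kappa/2$, we have $4q+1\leq\kappa/2$, that is, $s\geq4W+d$. Part (b) and dominated convergence give $\mE(\nu_\delta)\to\mE(\nu_0)$, where $\mE(\nu_0)$ is defined by the series in \eqref{eqn_cost}. Part (c) gives
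\[
\mE(\nu_0)^2\leq e^{4W}W^{-s}\sum_{|\xi|^2>W}\Big(\frac W{|\xi|^2}\Big)^d.
\]
If $|\xi|^2>W\geq d$, then $|x|\leq\frac32|\xi|$ on the unit cube centered at $\xi$. Using $V_d\leq(2\pi e/d)^{d/2}$, we bound the last sum by
\[
\int_{\RR^d}\min\Big\{1,\Big(\frac{9W}{4|x|^2}\Big)^d\Big\}dx=2V_d\Big(\frac{9W}4\Big)^{d/2}\leq(77q)^{d/2}\leq e^{3W}.
\]
Hence $\mE(\nu_0)^{d/s}\leq e^{7W/\kappa}W^{-d/2}$. By part (a),
\[
\limsup_{\delta\to0}w(\nu_\delta)\leq4(1+q)\,2^{-d}\exp\Big(\frac d{2q}+\frac{7qd}\kappa\Big).
\]
Here $4(1+q)\leq6d$, $\frac d{2q}\leq\frac12+\frac{2d}{\sqrt\kappa}$, and $\frac{7qd}\kappa\leq\frac{7d}{2\sqrt\kappa}$. Since $6\sqrt e<10$, we obtain $w(\nu_\delta)<10\,d\,2^{-d}e^{6d/\sqrt\kappa}$ for small $\delta$. The better of this rule and the lattice rule has cost less than $w_+$.
\end{proof}

\begin{remark}
For a lattice rule whose shortest nonzero dual vector has length $R$, we have $\mE(\nu)\geq R^{-s}$. Its cost is therefore at least $\dens(\nu)/(V_dR^d)$, which is $2^{-d}$ divided by the packing density of $\Lambda^*$. This is the obstruction mentioned in the introduction.
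\end{remark}

\section{The saturation constant of shallow \texorpdfstring{ReLU$^k$}{ReLU-k} networks}

We return to $s=\frac{d+2k+1}2$ and transfer the preceding results to the sphere.

\subsection{From flat tori to the sphere}

The operator $T$ in \eqref{eqn_T} is self-adjoint and multiplies spherical harmonics of degree $\ell$ by a number $\widehat{\sigma_k}(\ell)$. By the explicit formula in \cite[Appendix D.2]{bach}, recalled in \cite[Section 2.1]{maoxu}, these numbers are nonzero for $\ell\equiv k+1\pmod2$. Along these degrees, Stirling's formula gives
\begin{equation}\label{eqn_A}
\ell^s|\widehat{\sigma_k}(\ell)|\longrightarrow A:=\frac{2^{\frac{d-1}2}k!\,\Gamma(\frac{d+1}2)}{\pi}.
\end{equation}
Thus $T:\mH^{t}_*\to\mH^{t+s}_*$ is an isomorphism for every real $t$, where the subscript $*$ always denotes the parity $(-1)^{k+1}$. We shall also use the identity
\begin{equation}\label{eqn_weyl}
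\omega_dV_d=\frac{2(2\pi)^d}{d!}.
\end{equation}

Let $0<\epsilon<\frac12$. There are finitely many open parallelepipeds $P_i\subset\RR^d$ and diffeomorphisms $\Phi_i:P_i\to\Omega_i\subset\SS^d$, smooth up to the boundary, such that:
\begin{itemize}
\item the sets $\pm\Omega_i$ are pairwise disjoint, have diameter at most $\epsilon$, and cover $\SS^d$ up to a null set;
\item $|P_i|=|\Omega_i|$, and all singular values of $D\Phi_i$ lie in $[(1+\epsilon)^{-1},1+\epsilon]$.
\end{itemize}
Indeed, divide the $d+1$ faces $\{x_j=1\}$ of $[-1,1]^{d+1}$ into small cubes and project them radially. On each cube, change coordinates linearly so that the projection is an isometry to first order at the center, and rescale slightly to match the volumes. The numbers $p_i:=2|P_i|/\omega_d$ have sum one.

For a distribution $v$ with compact support in $P_i$, let $v^\sharp$ be the distribution on $\SS^d$ that equals $v\circ\Phi_i^{-1}$ on $\Omega_i$, has parity $(-1)^{k+1}$, and is supported in $\pm\Omega_i$.

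\begin{lemma}\label{lem_transfer}
Let $t\in\{s,-s\}$. For each $i$, let $\TT_i$ be a flat torus $\RR^d/\Lambda_i$ into which $P_i$ injects, let $\chi_i\in\mathcal C_c^\infty(P_i)$ be real, and let $v_{i,n}\to0$ weakly in $\mH^t(\TT_i)$. Then $v_n=\sum_i(\chi_iv_{i,n})^\sharp$ satisfies, as $n\to\infty$,
\[
\big\|T^{-t/s}v_n\big\|_{\mL^2(\SS^d)}^2\leq A^{-2t/s}(1+\epsilon)^{2s+d}\sum_ip_i\fint_{P_i}\chi_i^2\,\big|(1-\Delta)^{t/2}v_{i,n}\big|^2dx+o(1).
\]
\end{lemma}

\begin{proof}
The sequence $v_n$ tends weakly to zero in $\mH^t_*$, so its component of each fixed degree tends to zero. By \eqref{eqn_A}, the left side equals
\[
A^{-2t/s}\big\langle(1-\Delta_{\SS^d})^tv_n,v_n\big\rangle+o(1).
\]
The operator $(1-\Delta_{\SS^d})^t$ is a classical pseudodifferential operator with principal symbol $|\zeta|^{2t}$ \cite{seeley}. Its kernel is smooth off the diagonal, so the terms involving two different cells tend to zero.

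Each of the cells $\Omega_i$ and $-\Omega_i$ contributes $\omega_d^{-1}\langle K_iv_{i,n},v_{i,n}\rangle$ to the pairing, where $\TT_i$ carries Lebesgue measure. By the change of variables formula, $K_i$ is a symmetric pseudodifferential operator of order $2t$ with principal symbol
\[
\chi_i^2\,|\det D\Phi_i|\,\big|(D\Phi_i)^{-\top}\zeta\big|^{2t}\leq(1+\epsilon)^{2s+d}\chi_i^2|\zeta|^{2t}.
\]
The right side is the principal symbol of
\[
K_i'=(1+\epsilon)^{2s+d}(1-\Delta)^{t/2}\chi_i^2(1-\Delta)^{t/2}.
\]
The sharp G{\aa}rding inequality \cite[Section 18.1]{hormander} gives $\langle(K_i'-K_i)v,v\rangle\geq-C\|v\|^2_{\mH^{t-1/2}(\TT_i)}$. For $v=v_{i,n}$ this lower bound tends to zero, by compactness of the Sobolev embedding.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm_main}
Let $d\geq2$ and $k\geq1$, and let $w_\pm$ be given by \eqref{eqn_wpm}. For every nonzero $f=Tg\in\mH^s_*$, with $g\in\mL^2_*$,
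\begin{equation}\label{eqn_main}
w_-\leq\liminf_{n\to\infty}w_n(f)\leq\limsup_{n\to\infty}w_n(f)\leq w_+.
\end{equation}
Moreover, there is an antipodally quasi-uniform family $(\Theta_n)$, depending only on $d$ and $k$, such that for all these $f$,
\begin{equation}\label{eqn_linear}
\limsup_{n\to\infty}\,(d!\,n)^{s/d}\inf_{f_n\in L_n^k(\Theta_n)}\|f-f_n\|_{\mL^2(\SS^d)}\leq A\,w_+^{s/d}\,\|g\|_{\mL^2(\SS^d)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the configuration.} By Theorem~\ref{thm_cost}, fix a rule $\nu$ with $w(\nu)<w_+$. Fix $\epsilon$ and the corresponding cells. Replacing the period lattice $\Lambda$ of $\nu$ by an integer multiple, we may assume that each $P_i$ injects into $\TT=\RR^d/\Lambda$. Choose a basis of $\Lambda$ and put $\varsigma(x)=(-1)^{\lfloor x'\rfloor}$, where $x'$ is the first coordinate of $x$ in that basis. The measure $\varsigma\nu$ is $2\Lambda$-periodic and has mean zero.

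Let $\varrho_i>0$ satisfy $\sum_ip_i\varrho_i=1$, and let $\varrho$ be the function equal to $\varrho_i$ on $\pm\Omega_i$. Choose integers $\lambda_i=\lambda_i(n)$ with
\begin{equation}\label{eqn_lambda}
\dens(\nu)\lambda_i^d=(1+o(1))\frac{2n\varrho_i}{(1+\epsilon)\omega_d}.
\end{equation}
For each node $x$ of $\nu(\lambda_i\,\cdot)$ in $P_i$ at distance at least $n^{-1/d}$ from $\partial P_i$, take the parameter $\varsigma(\lambda_ix)\Phi_i(x)$.

This gives $(1+o(1))n/(1+\epsilon)$ parameters with $\underline h\gtrsim n^{-1/d}$. Both signs occur in every ball of $P_i$ whose radius is a sufficiently large multiple of $n^{-1/d}$, so $h\lesssim n^{-1/d}$. By a volume comparison, we can add points one at a time until there are $n$, while keeping $\underline h\geq cn^{-1/d}$ for a small $c>0$. This defines an antipodally quasi-uniform family $\Theta_n$ for large $n$.

\emph{Step 2: the error of this configuration.} We claim that for all $g\in\mL^2_*$,
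\begin{equation}\label{eqn_claim}
\limsup_{n\to\infty}\,(d!\,n)^\kappa\inf_{f_n\in L_n^k(\Theta_n)}\|Tg-f_n\|_{\mL^2}^2\leq(1+\epsilon)^{2s+2d+\kappa}A^2w(\nu)^\kappa\fint_{\SS^d}g^2\varrho^{-\kappa}.
\end{equation}
By \eqref{eqn_jackson}, the seminorms $g\mapsto n^{s/d}\inf_{f_n}\|Tg-f_n\|_{\mL^2}$ are uniformly bounded on $\mL^2_*$. It therefore suffices to treat the dense class $g=\sum_ig_i^\sharp$ with $g_i\in\mathcal C_c^\infty(P_i)$.

Put $\mu_n=\sum_i\big(g_i\,\nu(\lambda_i\,\cdot)\big)^\sharp$. On $\TT$ we have
\[
(1-\Delta)^{-s/2}\big[\lambda^s(\nu(\lambda\,\cdot)-1)\big]=\sum_{\xi\neq0}\frac{\widehat\nu(\xi)}{(\lambda^{-2}+4\pi^2|\xi|^2)^{s/2}}\,e^{2\pi\ii\lambda\xi\cdot x}=Y(\lambda x)+o(1)
\]
in $\mL^2(\TT)$ as $\lambda\to\infty$, where $Y$ is periodic with mean zero and mean square $(2\pi)^{-2s}\mE(\nu)^2$. By periodic averaging, $Y(\lambda\,\cdot)$ tends weakly to zero, and
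\[
\int g_i^2\,|Y(\lambda x)|^2dx\longrightarrow(2\pi)^{-2s}\mE(\nu)^2\int g_i^2\,dx.
\]
Furthermore, \eqref{eqn_weyl} and \eqref{eqn_lambda} give
\[
(2\pi\lambda_i)^{-2s}\mE(\nu)^2=(1+o(1))\Big(\frac{(1+\epsilon)w(\nu)}{d!\,n\varrho_i}\Big)^\kappa.
\]
Apply Lemma~\ref{lem_transfer} with $t=-s$, $\chi_i=g_i$ and $v_{i,n}=n^{s/d}(\nu(\lambda_i\,\cdot)-1)$. Since
\[
\sum_ip_i\varrho_i^{-\kappa}\fint_{P_i}g_i^2\leq(1+\epsilon)^d\fint_{\SS^d}g^2\varrho^{-\kappa},
\]
we find that $\limsup(d!\,n)^\kappa\|Tg-T\mu_n\|_{\mL^2}^2$ is at most the right side of \eqref{eqn_claim}.

We now compare $T\mu_n$ with an element of $L_n^k(\Theta_n)$. Put $\psi(t)=\frac12(\sigma_k(t)+(-1)^{k+1}\sigma_k(-t))$. Then
\[
T\mu_n=\sum_{i,x}a_{i,x}\,\psi(\Phi_i(x)\cdot\circ),
\]
where $x$ runs over the nodes in $\operatorname{supp}g_i$, and $a_{i,x}$ is the mass of $\nu(\lambda_i\,\cdot)$ at $x$ multiplied by $\frac2{\omega_d}g_i(x)|\det D\Phi_i(x)|$. For large $n$, all these nodes were used in Step 1. The identity
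\[
\varsigma^{k+1}\sigma_k(\varsigma t)=\psi(t)+\tfrac12\varsigma t^k,\qquad\varsigma=\pm1,
\]
shows that $T\mu_n+q_n\in L_n^k(\Theta_n)$, where
\[
q_n(\eta)=\frac12\sum_{i,x}\varsigma(\lambda_ix)\,a_{i,x}\,(\Phi_i(x)\cdot\eta)^k.
\]
Each coefficient of the polynomial $q_n$ is a finite sum of pairings of $(\varsigma\nu)(\lambda_i\,\cdot)$ with fixed functions in $\mathcal C_c^\infty(P_i)$. The Fourier coefficients of $\varsigma\nu$ are bounded and vanish at the origin. Hence $q_n$ decays faster than every power of $n$, and \eqref{eqn_claim} follows.

\emph{Step 3: the upper bounds.} Taking $\varrho=1$ and $\epsilon$ small in \eqref{eqn_claim} proves \eqref{eqn_linear}, because $w(\nu)<w_+$.

For \eqref{eqn_main}, let $G$ be the step function equal to $(\epsilon+\fint_{\Omega_i}g^2)^{1/2}$ on $\pm\Omega_i$, and take $\varrho=G^\tau/\fint G^\tau$. Since $2-\kappa\tau=\tau$,
\[
\fint g^2\varrho^{-\kappa}\leq\Big(\fint G^\tau\Big)^{1+\kappa}=\|G\|_{\mL^\tau}^2.
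\]
As $\epsilon\to0$, we have $G^2\to g^2$ in $\mL^1$, and so $\|G\|_{\mL^\tau}\to\|g\|_{\mL^\tau}$. Thus $\limsup w_n(f)\leq w(\nu)<w_+$.

\emph{Step 4: the lower bound.} Let $f_n\in L_n^k(\Theta_n)$, where now the sets $\Theta_n$ are arbitrary. If $v$ is smooth, has parity $(-1)^{k+1}$ and vanishes on $\Theta_n$, then $\langle\sigma_k(\theta_j\cdot\circ),T^{-1}v\rangle=v(\theta_j)=0$ for every $j$. Therefore
\begin{equation}\label{eqn_dual}
\langle g,v\rangle=\langle f-f_n,T^{-1}v\rangle\leq\|f-f_n\|_{\mL^2}\,\|T^{-1}v\|_{\mL^2}.
\end{equation}

Fix $\epsilon$ and the cells. Pass to a subsequence that realizes $\liminf n^{s/d}\|f-f_n\|_{\mL^2}$ and along which the proportion of parameters in each $\pm\Omega_i$ converges. We can then choose $\varrho_i>0$ with $\sum_ip_i\varrho_i\leq1+\epsilon$ such that, for large $n$, the set $\Omega_i\cup(-\Omega_i)$ contains at most $np_i\varrho_i$ parameters.

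Let $\TT_i$ be the torus with fundamental cell $P_i$. Apply Lemma~\ref{lem_fool} on $\TT_i$ to the set $\Phi_i^{-1}\big((\Theta_n\cup-\Theta_n)\cap\Omega_i\big)$, with $D=2n\varrho_i/\omega_d$. By \eqref{eqn_weyl}, and since $0\leq u_{i,n}\leq1$, the resulting polynomials satisfy
\begin{equation}\label{eqn_unorm}
\fint_{P_i}\big|(1-\Delta)^{s/2}u_{i,n}\big|^2\leq\Big(\frac14+o(1)\Big)\Big(\frac{d!\,n\varrho_i}{w_-}\Big)^\kappa.
\end{equation}
In particular, $n^{-s/d}u_{i,n}\to0$ weakly in $\mH^s(\TT_i)$.

Choose $\chi_i\in\mathcal C_c^\infty(P_i)$ with $0\leq\chi_i\leq1$ and mean at least $1-\epsilon$. Then $\chi_iu_{i,n}$ takes values in $[0,1]$ and has mean at least $\frac12-\epsilon$ on $P_i$. Let $\bar g_i$ be the mean of $g$ on $\Omega_i$, and put
\[
b_i:=\Big((1+\epsilon)^{-d}(1-2\epsilon)|\bar g_i|-2\fint_{\Omega_i}|g-\bar g_i|\Big)_+.
\]
If $b_i>0$, then
\[
\operatorname{sgn}(\bar g_i)\fint_{\Omega_i}g\cdot(\chi_iu_{i,n})^\sharp\geq\frac{b_i}2.
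\]
Let $b$ be the step function equal to $b_i$ on $\pm\Omega_i$. As $\epsilon\to0$, we have $b\to|g|$ in $\mL^1$. Hence $\|b\|_{\mL^\tau}\to\|g\|_{\mL^\tau}$, and we may assume $b\neq0$. Define
\[
v_n:=\sum_i\operatorname{sgn}(\bar g_i)\,b_i\varrho_i^{-\kappa}(\chi_iu_{i,n})^\sharp,\qquad
\Sigma:=\sum_ip_ib_i^2\varrho_i^{-\kappa}>0.
\]
The function $v_n$ vanishes on $\Theta_n$, and $\langle g,v_n\rangle\geq\Sigma/2$. Lemma~\ref{lem_transfer} with $t=s$, together with \eqref{eqn_unorm}, gives
\[
\|T^{-1}v_n\|_{\mL^2}^2\leq A^{-2}(1+\epsilon)^{2s+d}\Big(\frac\Sigma4+o(1)\Big)\Big(\frac{d!\,n}{w_-}\Big)^\kappa.
\]
By \eqref{eqn_dual},
\[
\liminf_{n\to\infty}\,(d!\,n)^\kappa\|f-f_n\|_{\mL^2}^2\geq(1+\epsilon)^{-2s-d}A^2w_-^\kappa\,\Sigma.
\]
H\"older's inequality gives $\sum_ip_ib_i^\tau\leq\Sigma^{\frac1{1+\kappa}}(\sum_ip_i\varrho_i)^{\frac\kappa{1+\kappa}}$, so $\Sigma\geq(1+\epsilon)^{-\kappa}\|b\|_{\mL^\tau}^2$. Let $\epsilon\to0$. Since the networks $f_n$ were arbitrary, $\liminf w_n(f)\geq w_-$.
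\end{proof}

\begin{corollary}\label{cor_main}
For each $d\geq2$ choose $k=k(d)\geq1$, a nonzero target $f\in\mH^s_*$, and a limit point $w(d)$ of the sequence $w_n(f)$.
\begin{enumerate}
\item[(a)] If $k\geq d^3$, then $2^{-d-1}\leq w(d)\leq700\,d\,2^{-d}$.
\item[(b)] As $d\to\infty$, $w(d)^{1/d}\to\frac12$ if and only if $k/d\to\infty$.
\item[(c)] If $k/d\to0$ as $d\to\infty$, then $w(d)^{1/d}\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $\kappa>2d^2$, and $10e^{6/\sqrt2}<700$. For (b), Theorem~\ref{thm_main} gives
\[
2^{-1/d}\Big(1+\frac1\kappa\Big)^{1/2}\leq2\,w(d)^{1/d}\leq(10d)^{1/d}e^{6/\sqrt\kappa}.
\]
For (c), use $w_+\leq d$ and the fact that $\gamma(\kappa)\to2$ as $\kappa\to1$.
\end{proof}

\begin{remark}
Comparing \eqref{eqn_linear} with \eqref{eqn_main} bounds the benefit of training the inner parameters. For $k\geq d^3$ and errors tending to zero, the fixed family needs asymptotically at most $1400\,d\,(\|g\|_{\mL^2}/\|g\|_{\mL^\tau})^{d/s}$ times the width of the best network. The last factor equals one when $|g|$ is constant, for example when $k$ is odd and $f\equiv1$.
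\end{remark}

\begin{remark}
The ratio $h/\underline h$ of the family in Theorem~\ref{thm_main} is bounded in $n$, but our bound for it depends on $d$ and $k$. For large $k$ the parameters lie in tight clusters along short curves, and the output weights are coefficients of difference quotients, of both signs. We make no claim about numerical stability, or about the width at which the asymptotic regime begins.
\end{remark}

\section{Conclusion}

For $k\geq d^3$, the least width with which a shallow ReLU$^k$ network approximates a fixed nonzero target in $\mH^s_*$ to high accuracy has been determined up to a factor $\mathcal O(d)$. Up to such a factor, it is the number of harmonics of the given parity up to half the resolved degree. On the exponential scale in $d$, this doubling of the degree occurs exactly when $k/d\to\infty$. It is achieved by signed, clustered rules and cannot be achieved by lattice rules.

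Three questions remain open. The first is the exponential rate when $k$ is proportional to $d$, and in particular whether the lower bound $\gamma(\kappa)/2$ is sharp. The second is whether the factor $d$ in Corollary~\ref{cor_main}(a) is necessary. The third is whether degree doubling is possible for parameter families whose ratio $h/\underline h$ is bounded independently of $d$ and $k$.

\begin{thebibliography}{99}

\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18(19):1--53, 2017.

\bibitem{bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17:87--97, 1980.

\bibitem{blm} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.}, 162:73--141, 1989.

\bibitem{brandolini} L.~Brandolini, C.~Choirat, L.~Colzani, G.~Gigante, R.~Seri, and G.~Travaglini. Quadrature rules and distribution of points on manifolds. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 13:889--923, 2014.

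\bibitem{cools} R.~Cools and I.~H. Sloan. Minimal cubature formulae of trigonometric degree. \emph{Math. Comp.}, 65:1583--1600, 1996.

\bibitem{gragg} W.~B. Gragg. Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle. \emph{J. Comput. Appl. Math.}, 46:183--198, 1993.

\bibitem{hinrichs} A.~Hinrichs and E.~Novak. Cubature formulas for symmetric measures in higher dimensions with few points. \emph{Math. Comp.}, 76:1357--1372, 2007.

\bibitem{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.

\bibitem{kl} G.~A. Kabatiansky and V.~I. Levenshtein. Bounds for packings on a sphere and in space. \emph{Problems Inform. Transmission}, 14:1--17, 1978.

\bibitem{liumaoxu} X.~Liu, T.~Mao, and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.

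\bibitem{leastsquares} X.~Liu, T.~Mao, and J.~Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687, 2026.

\bibitem{inverse} Y.~Liu, T.~Mao, J.~W. Siegel, and J.~Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.

\bibitem{domains} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.

\bibitem{maoxu} T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

\bibitem{seeley} R.~T. Seeley. Complex powers of an elliptic operator. \emph{Proc. Sympos. Pure Math.}, 10:288--307, 1967.

\bibitem{clsiegel} C.~L. Siegel. A mean value theorem in geometry of numbers. \emph{Ann. of Math.}, 46:340--347, 1945.

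\bibitem{siegelxu} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24:481--537, 2024.

\bibitem{smolyak} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.}, 4:240--243, 1963.

\bibitem{sobolev} S.~L. Sobolev and V.~L. Vaskevich. \emph{The Theory of Cubature Formulas}. Kluwer, 1997.

\bibitem{vybiral} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 368:107140, 2020.

\bibitem{zador} P.~L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory}, 28:139--149, 1982.

\bibitem{zubrilina} N.~Zubrilina. Beyond Cohn--Elkies. arXiv:2612.31342, 2026.

\end{thebibliography}

\end{document}
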